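\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[super,comma,sort&compress]{natbib}
\newcommand{\w}{\bm{\omega}}
\newcommand{\wt}{\tilde{\bm{\omega}}}
\newcommand{\se}{\bm{\sigma}_e}
\newcommand{\dse}{\dot{\bm{\sigma}}_e}
\newcommand{\tht}{\tilde{\bm{\theta}}}
\newcommand{\thh}{\hat{\bm{\theta}}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\lmin}{\lambda_{min}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\bar{\kappa}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{SHORT PROOF OF EXPONENTIAL ATTITUDE TRACKING AND REACTION WHEEL HEALTH ESTIMATION UNDER DISSIPATIVE CONCURRENT LEARNING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spacecraft with degraded reaction wheels has to keep pointing while it learns which wheels are affected. Riano-Rios, Nehma and Tiwari proposed an adaptive controller for this task and stated a global exponential bound on its errors. We obtain that bound, with the square root of its overshoot constant, by showing that one scalar function is nonincreasing. No preliminary boundedness theorem, comparison lemma or joining of estimates is needed. As in the original argument, the torque allocation equation is assumed to hold, the projection to be compatible with the adaptation gain, and the learning term to be dissipative, strictly so after a finite time. For a scalar learning gain, the last property follows from finite excitation. For a matrix gain it does not, and two counterexamples show that the published statement is false without it.
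\end{abstract}

\section{Introduction}

Most spacecraft point by means of Reaction Wheels (RW), which lose effectiveness as they wear. Reference~\citenum{source} assigns an unknown health factor to each wheel and designs an adaptive controller that estimates these factors while tracking a desired attitude. The controller has since been tested with hardware in the loop.\cite{sakal} Its main guarantee, Theorem 2 of Reference~\citenum{source}, is an exponential bound on the tracking and estimation errors that holds from the initial time, although the recorded data become informative only at a later time $T$.

Guarantees of this kind come from Concurrent Learning, in which stored data satisfying a Finite Excitation (FE) condition drive the parameter error to zero.\cite{chowdhary} Reference~\citenum{parikh} introduced the variant used here, Integral Concurrent Learning (ICL), and analyzed it in stages. One theorem bounds the errors on $[0,T]$. A second applies a general stability theorem\cite{khalil} on $[T,\infty)$ and joins the two estimates. Reference~\citenum{source} follows the same plan with the comparison lemma. The most economical version known to us is in Reference~\citenum{manchola}, for a robot manipulator. It joins the estimates at the level of the Lyapunov function, which already yields a square root in the overshoot constant, and it retains the two stages and the comparison lemma.

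This paper replaces the staged argument with one differential inequality, valid on the whole time axis. The Lyapunov function is that of Reference~\citenum{source}, and the two devices applied to it are known. The first is to split the error dynamics into skew-symmetric and dissipative parts, as in passivity-based control; Reference~\citenum{patil} does this for concurrent learning with projection. The second is an integrating factor with a time-dependent rate, which underlies Wa\.zewski's inequality\cite{wazewski} and is used for adaptive systems in Reference~\citenum{gaudio}. Together they reduce the stability proof to two displayed lines.

The published statement needs one correction. It allows any positive definite learning gain $K_1$, but its proof uses two dissipation inequalities that can fail when $K_1$ does not commute with the data matrix. We prove the bound for every gain that satisfies them, keeping the original conditions on torque allocation and projection. Under FE this includes every positive scalar gain, and hence every ICL gain simulated in Reference~\citenum{source}. We also show that neither inequality can be omitted.

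The next two sections recall the model and the controller and derive the error system. The stability proof follows. The remaining sections, on which the proof does not depend, give the counterexamples and compare the argument with earlier ones.

\section{Spacecraft Attitude Dynamics}

The notation is that of Reference~\citenum{source}, whose equations are quoted by their numbers in the arXiv version. Norms are Euclidean, $I_m$ is the $m\times m$ identity, and $a^{\times}\bm{x}=\bm{a}\times\bm{x}$. For any square matrix $A$ we write
\begin{equation}
\label{eq:lmin}
\lmin\{A\}=\min_{\|\bm{x}\|=1}\bm{x}^TA\bm{x},
\end{equation}
which is the smallest eigenvalue when $A$ is symmetric.

\subsection{Equation of Motion}

Consider a spacecraft with inertia matrix $J$ and body angular velocity $\w\in\mathbb{R}^3$. It carries $N$ wheels with spin inertia $J_{RW}$ and speeds $\bm{\Omega}\in\mathbb{R}^N$, whose axes are the columns of $G\in\mathbb{R}^{3\times N}$. Under the wheel torques $\bm{u}=-J_{RW}\dot{\bm{\Omega}}$,
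\begin{equation}
\label{eq:euler}
J\dot{\w}=-\bm{g}+G\Phi\bm{u},\qquad \bm{g}=\w\times\left(J\w+J_{RW}G\bm{\Omega}\right),
\end{equation}
where $\Phi=\diag\{\bm{\theta}\}$ contains the unknown health factors $\bm{\theta}\in\mathbb{R}^N$. With the regressor $Y=G\,\diag\{\bm{u}\}$, the delivered torque is $G\Phi\bm{u}=Y\bm{\theta}$.

\section{Control Design}

\subsection{Control Objective}

The body frame is to follow a desired frame with angular velocity $\w_d$, while an estimate $\thh$ approaches $\bm{\theta}$.

\paragraph{Assumption 1.} The vector $\bm{\theta}$ is constant.

\paragraph{Assumption 2.} The attitude, $\w$ and $\bm{\Omega}$ are available for feedback.

\medskip
Let $\tilde{R}$ be the rotation matrix from the desired frame to the body frame, let $\se$ be its vector of Modified Rodrigues Parameters (MRP), and let $\wt=\w-\tilde{R}\w_d$. The standard kinematic relations are\cite{schaub}
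\begin{equation}
\label{eq:kin}
\dot{\tilde{R}}=-\tilde{\omega}^{\times}\tilde{R},\qquad
\dse=\tfrac14B\wt,\qquad
B=\left(1-\|\se\|^2\right)I_3+2\sigma_e^{\times}+2\se\se^T,
\end{equation}
and $B^TB=(1+\|\se\|^2)^2I_3$, so $B$ is invertible. The objective is met if $\se$, $\wt$ and $\tht=\bm{\theta}-\thh$ tend to zero.

\subsection{Control Development}

The gains are a scalar $\beta>0$ and positive definite matrices $K,\alpha\in\mathbb{R}^{3\times3}$ and $\Gamma,K_1\in\mathbb{R}^{N\times N}$, with $\alpha$ and $\Gamma$ symmetric. With $\bm{r}=\dse+\alpha\se$, the controller of Reference~\citenum{source} requests the torque
\begin{equation}
\label{eq:ctrl}
\bm{u}_d=\bm{g}+J\tilde{R}\dot{\w}_d-J\tilde{\omega}^{\times}\tilde{R}\w_d
+4JB^{-1}\left[-\tfrac14\dot{B}\wt-\alpha\dse-K\bm{r}-\beta\se\right]
\end{equation}
and allocates it to the wheels so that
\begin{equation}
\label{eq:alloc}
Y\thh=\bm{u}_d.
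\end{equation}
As in that paper (its Eq.~19), Eq.~\ref{eq:alloc} is part of the definition of the closed loop. The pseudo-inverse command $\bm{u}=(G\hat{\Phi})^{\dag}\bm{u}_d$, with $\hat{\Phi}=\diag\{\thh\}$, satisfies it whenever $G\hat{\Phi}$ has rank three.

With $H=\frac14BJ^{-1}Y$, the adaptation law is\footnote{We correct three misprints in Reference~\citenum{source}, as its own analysis requires. The stored angular velocities in its Eq.~16 are evaluated at $t_i$ and $t_i-\Delta t$. The matrix $\tilde{R}$ is the true rotation matrix; a square is missing in its Eq.~9. The matrix $\dot{B}$ is the true derivative of $B$, whose last term is $2\dse\se^T+2\se\dse^T$.}
\begin{equation}
\label{eq:adapt}
\dot{\thh}=\mathrm{proj}\Big\{\Gamma H^T\bm{r}+\Gamma K_1\sum_i\mathcal{Y}_i^T\big(J\w(t_i)-J\w(t_i-\Delta t)+\bm{\mathcal{U}}_i-\mathcal{Y}_i\thh\big)\Big\}.
\end{equation}
Here $\mathcal{Y}_i$ and $\bm{\mathcal{U}}_i$ are the integrals of $Y$ and $\bm{g}$ over a past window $[t_i-\Delta t,t_i]$. The sum runs over the windows in use at time $t$, which may change with $t$, and it may be empty. The corresponding data matrix is $S(t)=\sum_i\mathcal{Y}_i^T\mathcal{Y}_i$.

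The projection is required to have the usual compatibility property
\begin{equation}
\label{eq:proj}
\mathrm{proj}\{\bm{v}\}=\bm{v}-\Gamma\bm{n}\quad\text{with}\quad\tht^T\bm{n}\le0,
\end{equation}
which Reference~\citenum{source} uses implicitly when it drops the projection in its Eq.~25. The inequality holds whenever $\bm{n}$ is zero or an outward normal at $\thh$ to a convex set containing $\bm{\theta}$. This covers the $\Gamma$-weighted projections,\cite{lavretsky,patil} and componentwise clipping to a box containing $\bm{\theta}$ when $\Gamma$ is diagonal.

To find the error system, differentiate $\bm{r}$ using Eqs.~\ref{eq:euler} and \ref{eq:kin}:
\begin{equation*}
\dot{\bm{r}}=\tfrac14\dot{B}\wt+\tfrac14B\left(J^{-1}(Y\bm{\theta}-\bm{g})-\tilde{R}\dot{\w}_d+\tilde{\omega}^{\times}\tilde{R}\w_d\right)+\alpha\dse.
\end{equation*}
Adding $\frac14BJ^{-1}$ times Eq.~\ref{eq:ctrl} gives, for any input $\bm{u}$,
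\begin{equation}
\label{eq:identity}
\dot{\bm{r}}+K\bm{r}+\beta\se=\tfrac14BJ^{-1}\left(Y\bm{\theta}-\bm{u}_d\right).
\end{equation}
By Eq.~\ref{eq:alloc}, the right side is $H\tht$. Integrating Eq.~\ref{eq:euler} over the $i^{th}$ window shows that the term in parentheses in Eq.~\ref{eq:adapt} is $\mathcal{Y}_i\tht$. Together with $\dse=\bm{r}-\alpha\se$, these facts say that $\et=[\bm{r}^T,\se^T,\tht^T]^T$ obeys
\begin{equation}
\label{eq:error}
P\dot{\et}=
\begin{bmatrix}0&-\beta I_3&H\\ \beta I_3&0&0\\ -H^T&0&0\end{bmatrix}\et
-D(t)\et+\begin{bmatrix}\bm{0}\\ \bm{0}\\ \bm{n}\end{bmatrix},
\end{equation}
where $P=\diag\{I_3,\beta I_3,\Gamma^{-1}\}$ and $D(t)=\diag\{K,\beta\alpha,K_1S(t)\}$.

\paragraph{Assumption 3.} The learning term is dissipative, and strictly so from some time $T>0$ onward:
\begin{equation}
\label{eq:diss}
\text{(a)}\quad\lmin\{K_1S(t)\}\ge0\ \text{ for }t<T,
\qquad\qquad
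\text{(b)}\quad\inf_{t\ge T}\lmin\{K_1S(t)\}>0.
\end{equation}

These are the inequalities that Reference~\citenum{source} uses in its Eqs.~26 and 29, where they are inferred from the FE condition
\begin{equation}
\label{eq:fe}
\lmin\{S(t)\}\ge\bar{\lambda}>0\quad\text{for }t\ge T.
\end{equation}
The inference is valid if $K_1$ is a multiple of the identity. More generally, it is valid if $K_1$ commutes with $S(t)$, since then $\bm{x}^TK_1S\bm{x}=(S^{1/2}\bm{x})^TK_1(S^{1/2}\bm{x})\ge\lmin\{K_1\}\,\bm{x}^TS\bm{x}$. For such gains, Assumption 3 asks for nothing beyond FE.

\section{Stability Analysis}

Let $V=\frac12\et^TP\et$, and let $\kl,\ku>0$ be any constants with $\kl\|\et\|^2\le V\le\ku\|\et\|^2$ for all $\et$. Define
\begin{equation*}
\zeta=\min\Big(\lmin\{K\},\ \beta\lmin\{\alpha\},\ \inf_{t\ge T}\lmin\{K_1S(t)\}\Big)>0,
\qquad
\tau(t)=\max(t-T,0).
\end{equation*}
The constants are those of Reference~\citenum{source}, with an infimum added so that the stored data may change after $T$. Solutions are understood to be locally absolutely continuous and to satisfy the equations almost everywhere, which allows switching in the data and in the projection.

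\paragraph{Theorem 1.} Under Assumptions 1--3, every solution of the closed loop in Eqs.~\ref{eq:euler}--\ref{eq:proj}, from any initial condition, satisfies
\begin{align}
\|\et(t)\|&\le\sqrt{\frac{\ku}{\kl}}\;\|\et(0)\|\exp\left(-\frac{\zeta}{2\ku}\,\tau(t)\right)\label{eq:main}\\
&\le\frac{\ku}{\kl}\exp\left(\frac{\zeta T}{2\ku}\right)\|\et(0)\|\exp\left(-\frac{\zeta}{2\ku}\,t\right)\label{eq:published}
\end{align}
at every $t\ge0$ at which it is defined.

\paragraph{Proof.} Multiply Eq.~\ref{eq:error} by $\et^T$. The skew-symmetric matrix contributes zero and $\tht^T\bm{n}\le0$. Since $\dot{\tau}$ is the indicator function of $t>T$, Assumption 3 gives, almost everywhere,
\begin{equation}
\label{eq:vdot}
\dot{V}\le-\et^TD\et\le-\zeta\dot{\tau}\|\et\|^2\le-\frac{\zeta}{\ku}\,\dot{\tau}\,V.
\end{equation}
Thus the locally absolutely continuous function $e^{\zeta\tau/\ku}V$ has nonpositive derivative, and
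\begin{equation*}
\kl\,e^{\zeta\tau(t)/\ku}\|\et(t)\|^2\le e^{\zeta\tau(t)/\ku}V(t)\le V(0)\le\ku\|\et(0)\|^2.
\end{equation*}
This is Eq.~\ref{eq:main}. Equation~\ref{eq:published} follows because $\ku\ge\kl$ and $\tau(t)\ge t-T$. \hfill$\square$

\medskip
Equation~\ref{eq:published} is the conclusion of Theorem 2 of Reference~\citenum{source}, where solutions are taken to exist for all $t\ge0$. For such solutions the control objective is met exponentially fast, since $\|\wt\|\le4\|\bm{r}-\alpha\se\|$ by Eq.~\ref{eq:kin}.

\section{Counterexamples}

We now show that Assumption 3 cannot be replaced by FE for arbitrary positive definite gains. Two cases are constructed, one for each half of the assumption. In both, we prescribe the wheel torques and then find a desired attitude for which the controller commands exactly those torques.

Take $N=3$, $G=K=\alpha=I_3$, $J=100I_3$, $J_{RW}=\beta=\Delta t=1$ and $\bm{\theta}=[\frac12,\frac12,\frac12]^T$, with a projection that is inactive near $\bm{\theta}$. Let $b\ge0$ be a smooth function supported in $(0,1)$ with integral one. For constants $c_i\in(0,3]$, set
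\begin{equation*}
u_i(t)=c_i\,b(t-i+1),\qquad t_i=i,\qquad i=1,2,3.
\end{equation*}
Then $\mathcal{Y}_i=c_i\bm{e}_i\bm{e}_i^T$, where $\bm{e}_i$ are the coordinate vectors. All three windows are in use from $T=3$ onward, so $S=\diag\{c_1^2,c_2^2,c_3^2\}$ there and Eq.~\ref{eq:fe} holds.

Solve Eq.~\ref{eq:euler} with this input, with $\bm{\Omega}(0)=\bm{0}$, and with the body at rest and aligned with the inertial frame at $t=3$. Since $\w^T\bm{g}=0$, we have $\|\w\|\le\frac1{200}\int_0^3\|\bm{u}\|\,dt\le\frac9{200}$. The body therefore turns by less than $0.14$ rad and remains at rest for $t\ge3$.

With $Y=\diag\{\bm{u}(t)\}$ and $\bm{n}=\bm{0}$, Eq.~\ref{eq:error} is a differential equation in $\et$ alone. It is smooth in $\et$, piecewise smooth in $t$, and has the equilibrium $\et=\bm{0}$. Every solution that stays sufficiently small on $[0,\infty)$ belongs to an actual closed-loop motion. Indeed, define the desired frame by requiring the body to have MRP $\se(t)$ relative to it, so that
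\begin{equation*}
\w_d=\tilde{R}^T\left(\w-4B^{-1}\dse\right).
\end{equation*}
The desired MRP, $\w_d$ and $\dot{\w}_d$ are then continuous and bounded. Comparing Eq.~\ref{eq:identity} with the first row of Eq.~\ref{eq:error} gives $Y\thh=\bm{u}_d$. Since $\tht$ is small, $\hat{\Phi}$ is invertible, and hence $\bm{u}=(G\hat{\Phi})^{\dag}\bm{u}_d$. The last row of Eq.~\ref{eq:error} is Eq.~\ref{eq:adapt} with the projection inactive.

It remains to choose the gains and a small solution. We use the symmetric positive definite matrices
\begin{equation*}
M=\begin{bmatrix}1&0&0\\0&1&-2\\0&-2&5\end{bmatrix},\qquad
L=\begin{bmatrix}1&0&0\\0&1&1\\0&1&2\end{bmatrix}.
\end{equation*}

\subsection{Case A: The estimate does not converge}

Let $K_1=M$, $\Gamma=L$ and $(c_1,c_2,c_3)=(1,\sqrt8,1)$. Use no data before $T$, so that Assumption 3(a) holds. For $t\ge3$, the eigenvalues of $K_1S$ are $1$ and $(13\pm\sqrt{137})/2$, all of which are positive.

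Take the solution with $\bm{r}(3)=\se(3)=\bm{0}$ and $\tht(3)=\delta\bm{e}_2$. For small $\delta>0$ it exists and is small on $[0,3]$, by continuous dependence. For $t\ge3$ we have $H=0$, so $\bm{r}=\se=\bm{0}$ and
\begin{equation*}
\dot{\tht}=-\Gamma K_1S\,\tht=-\begin{bmatrix}1&0&0\\0&-8&3\\0&-24&8\end{bmatrix}\tht.
\end{equation*}
The square of the lower $2\times2$ block is $-8I_2$. Hence $\ddot{\tht}=-8\tht$, and $\tht$ is nonzero and periodic, with amplitude proportional to $\delta$. No bound tending to zero can hold. In particular, Eq.~\ref{eq:published} is false if $\lmin\{K_1S\}$ is read as the smallest eigenvalue of the nonsymmetric product instead of as in Eq.~\ref{eq:lmin}.

\subsection{Case B: The bound fails at the excitation time}

Let $\Gamma=I_3$, $c_1=c_2=c_3=\varepsilon$ and $K_1=\varepsilon^{-2}M$, and use each window as soon as it is recorded. Then
\begin{equation*}
K_1S(t)=M\sum_{i\le\min(t,3)}\bm{e}_i\bm{e}_i^T.
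\end{equation*}
For $t\ge3$ this equals $M$, so Assumption 3(b) holds and both readings of $\zeta$ agree. Since $V=\frac12\|\et\|^2$, we may take $\kl=\ku=\frac12$. Equation~\ref{eq:published} would then give $\|\et(3)\|\le\|\et(0)\|$.

Start from $\bm{r}(0)=\se(0)=\bm{0}$ and $\tht(0)=\delta\bm{e}_2$, with $\delta>0$ small. The parameter $\varepsilon$ enters Eq.~\ref{eq:error} only as a factor of $H$. When that factor is zero, $\bm{r}$ and $\se$ vanish and $\tht$ is constant until $t=2$. On $[2,3]$,
\begin{equation*}
\tht(t)=\delta\left[0,\ e^{2-t},\ 2\left(1-e^{2-t}\right)\right]^T,
\end{equation*}
and $2(1-e^{-1})>\frac54$. By continuous dependence on $\varepsilon$, for small $\varepsilon>0$ we have $\|\et\|<2\delta$ on $[0,3]$ and
\begin{equation*}
\|\et(3)\|>\tfrac54\|\et(0)\|.
\end{equation*}
After $t=3$ the matrix $D$ is positive definite, so $\|\et\|$ does not increase and the solution stays small. It is therefore a closed-loop motion that violates Eq.~\ref{eq:published}.

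\section{Discussion}

The proofs in References~\citenum{source}, \citenum{parikh} and \citenum{manchola} share the computation of $\dot{V}$ with the proof above. They continue with a boundedness result before $T$, an appeal to a stability or comparison theorem after $T$, and a combination of the two estimates. Here these steps are replaced by the monotonicity of $e^{\zeta\tau/\ku}V$, and the state at time $T$ is never estimated. This also avoids the step $\|\et(T)\|\le\|\et(0)\|$ in Reference~\citenum{source}, which the decrease of $V$ alone does not justify.

No bound on $Y$, $\bm{u}$ or $\bm{\Omega}$ was used, because $H$ appears only in the skew-symmetric part of Eq.~\ref{eq:error}. Under the hypotheses of Theorem 1, the boundedness and asymptotic tracking stated in the first theorem of Reference~\citenum{source} thus follow without its chain of signal bounds and without Barbalat's lemma. We make no claim about asymptotic tracking when the data never become informative.

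The same proof gives a better rate if $D$ is compared directly with $P$. Let
\begin{equation*}
\mu=\min\Big(\lmin\{K\},\ \lmin\{\alpha\},\ \inf_{t\ge T}\lmin\big\{\Gamma^{1/2}K_1S(t)\Gamma^{1/2}\big\}\Big).
\end{equation*}
This is the largest constant with $\et^TD(t)\et\ge2\mu V$ for all $\et$ and all $t\ge T$, so $\mu\ge\zeta/(2\ku)$. Equation~\ref{eq:vdot} becomes $\dot{V}\le-2\mu\dot{\tau}V$, and Eq.~\ref{eq:main} holds, under the same hypotheses, with $\mu$ in place of $\zeta/(2\ku)$. Table~\ref{tab:rates} evaluates both guarantees for the gains of Reference~\citenum{source}.

\begin{table}[h]
\caption{Constants for the gains in Table 1 of Reference~\protect\citenum{source}, with $\lmin\{S\}=\bar{\lambda}$ and the best quadratic bounds on $V$.}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
\hline
Gains & $\ku/\kl$ & $\sqrt{\ku/\kl}$ & $\zeta/(2\ku)$ & $\mu$\\
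\hline
Case 1 & $200$ & $14.1$ & $10^{-6}$ & $10^{-4}$\\
Cases 3 \& 4 & $300$ & $17.3$ & $8\times10^{-8}$ & $2.4\times10^{-5}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The exponential bound for the controller of Reference~\citenum{source} was derived from a single nonincreasing function, with a smaller overshoot constant. The proof assumes the allocation equation, a compatible projection and a learning term that is dissipative, strictly so after a finite time, all of which the original proof also uses. Finite excitation supplies the last property when the learning gain is scalar or commutes with the data matrix. For other matrix gains it has to be checked, since without it the error can exceed the published bound and the health estimate can oscillate forever.

\end{document}
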